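# Stage Complexity of Reweighted $\ell_1$ Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Folded-concave estimators such as SCAD and MCP are usually computed by solving a sequence of weighted Lasso problems. With $s$ nonzero coefficients, two problems are known to suffice when the signal exceeds the noise level by a factor of order $\sqrt s$, and $O(\log s)$ problems suffice when that factor is a large constant. We show that this trade-off cannot be improved. Let $\tau$ be the ratio of the smallest coefficient to $\sigma\sqrt{\log p/n}$, and let $\delta$ be the restricted isometry constant. For preset penalties, the signal strength needed to reach the oracle estimator with $k$ reweightings is $\tau\asymp\max\{1,\delta s^{1/(2k)}\}$. We then allow data-driven tuning, whole regularization paths, and arbitrary treatment of the variables already selected, requiring only that the remaining variables share an $\ell_1$ penalty at or above the noise level. The optimal number of stages is still $\Theta(1+\log s/\log(\tau/\delta))$. The lower bound extends to Gaussian random designs and, for fixed $\tau$ and $\delta$, to general sign-symmetric convex penalties.

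## 1. Introduction

Penalized least squares is a standard approach to variable selection when predictors outnumber observations. The Lasso (Tibshirani, 1996) is convex, but it shrinks every coefficient that it selects. Folded-concave penalties such as SCAD (Fan and Li, 2001) and MCP (C.-H. Zhang, 2010) leave large coefficients unshrunk. They aim at the oracle estimator, which is least squares on the true support.

The resulting objectives are nonconvex. They are commonly optimized by local linear approximation (LLA), also called multi-stage convex relaxation or reweighted $\ell_1$ minimization (Zou and Li, 2008; Candès et al., 2008; T. Zhang, 2010). Each stage solves a weighted Lasso whose weights come from the previous fit. Two kinds of guarantee are available under eigenvalue conditions on the design. Fan et al. (2014) show that one reweighting of the Lasso gives the oracle estimator if the nonzero coefficients are at least of order $\sigma\sqrt{s\log p/n}$. T. Zhang (2013) needs only the optimal order $\sigma\sqrt{\log p/n}$, but uses $O(\log s)$ stages.

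These results leave open whether a bounded number of stages can work at the optimal signal strength. A negative answer is difficult to prove for two reasons. First, each stage solves a convex program exactly, so it can follow a long chain of correlations that would stall a gradient method. Second, the natural way to hide a variable is to cancel its coefficient against the shrinkage of other variables, and such a cancellation is lost when the penalty level changes.

We answer the question by constructing nearly orthogonal designs on which the support is revealed one block at a time. In the main construction, the optimality conditions of each block form a small network of soft-thresholding units. The network transmits a signal when it is unpenalized. When it is penalized, its output is negligible for every input and every penalty level above the noise.

**Contributions.** Write $\lambda_0=\sigma\sqrt{\log p/n}$. Suppose that the nonzero coefficients are at least $\tau\lambda_0$ in magnitude and that the restricted isometry constant is $\delta$.

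- **Sharp Trade-off for Preset Penalties:** Theorems 1 and 2 show that $k$ reweightings reach the oracle estimator if $\tau>640\,\delta s^{1/(2k)}$ and can fail if $\tau\le\delta s^{1/(2k)}/13$. Thus the factor $\sqrt s$ in the one-step theory is necessary, and so is the leading term in the stage count of T. Zhang (2013).

- **A Lower Bound for Arbitrary Tuning:** Theorem 3 gives one instance on which every scheme that applies a common level $\lambda\ge\lambda_0$ to unselected variables needs $\Omega(\log s/\log(\tau/\delta))$ stages. This matches Theorem 1. Corollary 2 shows that the $O(\log\log p)$ stage count of Fan et al. (2018) for the oracle $\ell_2$ rate is also optimal when $s\ge\log p$.

- **Random Designs and General Convex Penalties:** Theorem 4 extends the lower bound to independent Gaussian rows. Theorem 5 shows that, for fixed $\tau$ and $\delta$, coordinate-specific weights and nonseparable convex penalties still require $\Omega(\log s)$ stages.

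**Notation.** For a vector $b$ and an index set $H$, we write $b_H$ for the restriction, $\bar b_H=|H|^{-1}\sum_{j\in H}b_j$ for the average, and $\mathbf 1_H$ for the indicator vector. Inequalities between vectors and the positive part $(\cdot)_+$ are coordinatewise. We put $\mathrm{soft}_\lambda(z)=\operatorname{sign}(z)(|z|-\lambda)_+$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\oplus$ is the block-diagonal sum. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ hides only such constants.

**Organization.** Section 2 describes earlier work and the model. Section 3 defines the classes of schemes and the hard instances. Section 4 states the results, and Section 5 discusses their limits. Lemmas and proofs are in Appendices S.1 and S.2.

## 2. Background

### 2.1 Related Work

The closest results are the upper bounds of T. Zhang (2010, 2013), Fan et al. (2014), and Fan et al. (2018). In our notation, T. Zhang (2013) proves that about $\log s/(2\log(c\tau))$ stages suffice for the capped-$\ell_1$ penalty. Theorem 1 follows his contraction argument and additionally tracks $\delta$. Later work carries such guarantees to robust losses, spectral penalties, and testing (Pan et al., 2021; Carmichael, 2021; Jacobson, 2024). Loh and Wainwright (2017) prove support recovery for stationary points of the nonconvex objective. We know of no earlier lower bound on the number of stages that grows with $s$.

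Existing negative results concern a single penalized problem or a two-step procedure. They cover the Lasso and adaptive Lasso (Zhao and Yu, 2006; van de Geer et al., 2011), the bias of convex estimators (Bellec, 2018), and convex penalties under proportional asymptotics (Celentano and Montanari, 2022).

Revealing an instance one block at a time is a familiar device in oracle complexity (Nesterov, 2004; Woodworth and Srebro, 2016; Balkanski and Singer, 2018). Our classes of schemes are analogous to the zero-respecting algorithms of Carmon et al. (2020). We identify the iterates by the primal–dual witness method of Wainwright (2009).

### 2.2 Sparse Linear Regression

We observe $y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times p}$ and $\varepsilon\sim N(0,\sigma^2I_n)$. Let $S=\operatorname{supp}(\beta)$, $G=X^\top X/n$, and $g=X^\top\varepsilon/n$. The loss and the residual correlations are

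$$
\mathcal L(b)=\frac{\|y-Xb\|_2^2}{2n},\qquad \zeta(b)=-\nabla\mathcal L(b)=g+G(\beta-b).
$$

The oracle estimator $b^\circ$ minimizes $\mathcal L$ among vectors supported on $S$.

Let $\mathcal P$ be the set of pairs $(X,\beta)$ such that

$$
|S|\le s,\qquad \min_{j\in S}|\beta_j|\ge\tau\lambda_0,\qquad \|G_{JJ}-I\|\le\delta\ \text{ whenever }|J|\le4s. \tag{1}
$$

Throughout, we assume

$$
\tau\ge100,\qquad 0<\delta\le1/10,\qquad 2\le s\le p/4,\qquad n\ge C_0\delta^{-2}s\log p,
$$

where $C_0$ is a sufficiently large absolute constant.

### 2.3 Local Linear Approximation

Given weight functions $\omega_t:[0,\infty)\to[0,\infty)$, LLA starts from $b^0=0$ and computes

$$
b^t\in\operatorname*{argmin}_b\Big\{\mathcal L(b)+\sum_{j=1}^p\omega_t(|b_j^{t-1}|)\,|b_j|\Big\},\qquad t=1,2,\dots \tag{2}
$$

Stage 1 is the Lasso, and stage $k+1$ is the result of $k$ reweightings. For a level $\lambda$ and a cutoff $\theta>\lambda$, the usual choices are

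$$
\omega(x)=\lambda\mathbf 1\{x\le\theta\},\qquad \omega(x)=\lambda\Big(1-\frac x\theta\Big)_+,\qquad \omega(x)=\lambda\min\Big\{1,\frac{(\theta-x)_+}{\theta-\lambda}\Big\}. \tag{3}
$$

These correspond to capped $\ell_1$, MCP, and SCAD, respectively.

## 3. Methodology

### 3.1 Classes of Multi-stage Schemes

**Preset LLA.** We call (2) *preset* if the functions $\omega_t$ are deterministic, $\lambda_t:=\omega_t(0)$ lies in $[2\lambda_0,\tau\lambda_0]$, and $\omega_t(x)=0$ for $x\ge\tau\lambda_0$. The last requirement says that coefficients as large as the minimal signal are left unpenalized.

In the next two classes, each stage may output any set of vectors, such as a whole regularization path. Every choice made by a scheme may depend on the data and even on $\beta$.

**Common-level schemes.** Let $U_t$ be the set of coordinates that vanish in all outputs of stages $1,\dots,t-1$. A scheme is *common-level* if each output $b$ of stage $t$ satisfies, for some $\lambda\ge\lambda_0$ that may depend on $b$,

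$$
\zeta_j(b)\in\lambda\,\partial|b_j|\qquad\text{for all }j\in U_t. \tag{4}
$$

Thus new variables enter through an $\ell_1$ penalty, and nothing is required of the other coordinates. The class contains (2) with any penalties and any tuning rule, including cross-validation, provided that $\omega_t(0)\ge\lambda_0$. It also contains the adaptive Lasso started from such a Lasso fit, thresholding, refitting, and $\ell_1$ penalties centered at an earlier output.

**Shrinkage schemes.** Call $j$ *unexposed* at stage $t$ if $b_j=0$ and $|\zeta_j(b)|<\lambda_0$ for every earlier output $b$. A *shrinkage scheme* is one whose outputs satisfy

$$
\zeta_j(b)\,b_j\ge\lambda_0|b_j|\ \text{ for unexposed }j,\qquad \zeta_j(b)\,b_j\ge0\ \text{ for all other }j. \tag{5}
$$

Condition (5) holds for any minimizer of

$$
\mathcal L(b)+\lambda_0\sum_{j\text{ unexposed}}|b_j|+R(b),
$$

where $R$ is convex and invariant under sign changes of coordinates. Indeed, moving one coordinate toward zero cannot increase $R$. Examples include the randomly weighted Lasso, the elastic net, and sorted-$\ell_1$ penalties, whenever their $\ell_1$ weights are at least $\lambda_0$. Iterated correlation screening at level $\lambda_0$ with least-squares refitting is another example.

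**Remark 1 (The floor $\lambda_0$).** The floor lies below the universal threshold $\sqrt2\lambda_0$. In an orthogonal design, the Lasso at level $\lambda_0$ already selects on the order of $\sqrt{p/\log p}$ noise variables on average.

### 3.2 Hard Instances

In this subsection and in the appendix, we rescale $y$ so that $\lambda_0=1$. Then $\sigma^2/n=1/\log p$. Each instance is specified by $\beta_S$ and a matrix $\Sigma$ indexed by $S$. Lemma 1 completes it to a design with $G=\Sigma\oplus G'$. The noise columns are therefore orthogonal to the signal columns, and the irrepresentable condition holds trivially.

**The ladder.** This instance is built for given preset levels $\lambda_t$. Put

$$
\rho=\lceil8\tau/\delta\rceil^2,\qquad L=1+\Big\lfloor\frac{\log(s/2)}{\log\rho}\Big\rfloor. \tag{6}
$$

Divide $S$ into groups $I_1,\dots,I_L$ with $|I_k|=\rho^{L-k}$. Define

$$
(Wb)_j=\sum_{t<k}\frac{3\tau}{\lambda_t}\,\bar b_{I_t}\quad(j\in I_k),\qquad \Sigma=(I+W+W^\top)^{-1},\qquad \beta_S=3\tau\mathbf 1 .
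$$

A penalty $\lambda_t$ on $I_t$ then cancels the coefficients of all later groups.

**The gate.** This instance does not depend on the scheme. Put $N=\lceil\tau/\delta\rceil\ge1000$ and $\rho=N^{12}$, and let $L$ be an integer with

$$
1\le L\le\frac{\log s}{10^4\log N}. \tag{7}
$$

Divide $S$ into $L$ blocks. Block $\ell$ has three *front* groups $P_\ell,Q_\ell,V_\ell$, each of size $\rho^{4L-2\ell+1}$. It also has $2N+1$ *back* groups $D_{\ell,k}$, $-N\le k\le N$, each of size $\rho^{4L-2\ell}$. Starting from the constant $x_0(b)=N$, define

$$
u_\ell(b)=4N(\bar b_{P_\ell}-\bar b_{Q_\ell}),\qquad v_\ell(b)=4x_{\ell-1}(b)-\bar b_{V_\ell},\qquad x_\ell(b)=\sum_{k=-N}^N\bar b_{D_{\ell,k}}-2Nu_\ell(b).
$$

We regard $x_{\ell-1}$ as the input of block $\ell$ and $x_\ell$ as its output. The following table defines an affine map $f:\mathbb R^S\to\mathbb R^S$ and the coefficients.

| Group of $j$ | $f_j(b)$ | $\beta_j$ |
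|---|---|---|
| $P_\ell$ | $x_{\ell-1}(b)+1/4$ | $N+1/4$ |
| $Q_\ell$ | $x_{\ell-1}(b)$ | $N$ |
| $V_\ell$ | $4x_{\ell-1}(b)$ | $4N$ |
| $D_{\ell,k}$ | $u_\ell(b)+2k\,v_\ell(b)$ | $N$ |

Let $W$ be the linear part of $f$, and set $\Sigma=I-W-W^\top$. We have $u_\ell(\beta)=x_\ell(\beta)=N$ and $v_\ell(\beta)=0$, so $f(\beta)=\beta$. Consequently, on $S$,

$$
b+\Sigma(\beta-b)=f(b)-W^\top(\beta-b). \tag{8}
$$

The decreasing group sizes make the last term small. A penalized coordinate therefore satisfies $b_j\approx\mathrm{soft}_\lambda(f_j(b)+g_j)$.

The groups have separate roles. The pair $P_\ell,Q_\ell$ turns an arbitrary input into a number $u_\ell\in[0,N]$. The group $V_\ell$ measures the penalty level, in the sense that $v_\ell=\pm\lambda$ whenever $u_\ell\ne0$. The back groups then cancel $u_\ell$ through the identity

$$
\sum_{k=-N}^N\mathrm{soft}_\lambda(w+2k\lambda)=2Nw\qquad\text{for }|w|\le(2N+1)\lambda. \tag{9}
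$$

Both sides of (9) vanish at zero. The intervals on which the individual terms vanish tile the stated range, so the left side has slope $2N$ almost everywhere on it. This proves (9). Lemma 4 makes the description above exact in the presence of noise.

**The chain.** Put $\rho=\lceil\tau/\delta\rceil^2$, $\alpha=\rho/(\rho+1)$, and $L=\lfloor\log s/(200\log\rho)\rfloor$. Take groups $I_1,\dots,I_L$ with $|I_k|=\rho^{L-k}$, and define

$$
(Kb)_j=\alpha\,\bar b_{I_{k-1}}+(1-\alpha)\,\bar b_{I_{k+1}}\quad(j\in I_k),\qquad\Sigma=I-K,\qquad\beta_S=\tau\mathbf 1 .
$$

Averages over $I_0$ and $I_{L+1}$ are read as zero. The matrix $K$ is entrywise nonnegative. It is symmetric because $\alpha/|I_{k-1}|=(1-\alpha)/|I_k|$.

## 4. Theoretical Analysis

### 4.1 Signal Strength and Number of Stages for Preset LLA

**Theorem 1 (Upper bound).** Run (2) with any of the weight functions in (3), using $\lambda=4\lambda_0$ and $\theta=\tau\lambda_0/2$. For every $(X,\beta)\in\mathcal P$, the following holds with probability at least $1-2p^{-1/2}$. For all $k\ge0$,

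$$
\|b^{k+1}-b^\circ\|_2\le40\lambda_0\sqrt s\,\Big(\frac{640\,\delta}{\tau}\Big)^{k},
$$

and $b^{k+1}=b^\circ$ for every $k\ge1$ with $\tau>640\,\delta s^{1/(2k)}$.

**Theorem 2 (Matching lower bound).** Fix a preset LLA scheme, and let $L$ be given by (6). There is $(X,\beta)\in\mathcal P$ such that, with probability at least $1-2p^{-1/2}$,

$$
S\not\subseteq\operatorname{supp}(b^t)\ \text{ for }1\le t<L,\qquad b^t\ne b^\circ\ \text{ for }1\le t\le L .
$$

In particular, $b^{k+1}\ne b^\circ$ for every $k\ge1$ with $\tau\le\delta s^{1/(2k)}/13$.

**Interpretation of the threshold.** The minimal signal for $k$ reweightings is, up to absolute constants,

$$
\sigma\sqrt{\frac{\log p}{n}}\ \max\{1,\ \delta s^{1/(2k)}\}.
$$

For fixed $\delta$, the case $k=1$ gives the condition of Fan et al. (2014). Any bounded $k$ leaves a polynomial factor in $s$, and the factor becomes bounded only when $k$ is at least of order $\log s$.

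### 4.2 Stage Complexity under Arbitrary Tuning

The ladder depends on the levels $\lambda_t$, so Theorem 2 does not exclude gains from choosing them after seeing the data. The next result does.

**Theorem 3 (Lower bound for common-level schemes).** There is $(X,\beta)\in\mathcal P$ for which the following holds with probability at least $1-Cs^{-c}$, simultaneously for all common-level schemes. Some coordinate of $S$ is zero in every output of every stage

$$
t\le\frac{c\log s}{\log(\tau/\delta)}.
$$

Let $T^\ast$ be the least $T$ with the following property: some common-level scheme, on every instance in $\mathcal P$, produces an output with support $S$ within $T$ stages with probability at least $1/2$.

**Corollary 1 (Stage complexity).** If $s$ exceeds an absolute constant, then

$$
T^\ast\asymp1+\frac{\log s}{\log(\tau/\delta)}.
$$

*Proof.* The lower bound follows from Theorem 3 and $T^\ast\ge1$. The scheme of Theorem 1 is common-level, and $b^\circ$ has support $S$ on the event used in its proof. Finally, $\log(\tau/(640\delta))\asymp\log(\tau/\delta)$ because $\tau/\delta\ge1000$. ∎

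**Corollary 2 (Estimation error).** Let $T$ be an integer with $1\le T\le c\log s/\log(\tau/\delta)$. There is $(X,\beta)\in\mathcal P$ such that, with probability at least $0.9$, every output $b$ of the first $T$ stages of every common-level scheme satisfies

$$
\|b-\beta\|_2^2\ge\frac{\sigma^2s\log p}{n}\Big(\frac\delta\tau\Big)^{100T}.
$$

Hence the worst-case error decays only geometrically in the number of stages. For fixed $\tau$ and $\delta$, Corollary 2 and Theorem 1 show that the oracle rate $O(\sigma^2s/n)$ takes $\Theta(\min\{\log s,\log\log p\})$ stages as $s\to\infty$.

The next result shows that the lower bound survives sampling error in the Gram matrix.

**Theorem 4 (Gaussian designs).** There are a covariance matrix $\Gamma$ with $\|\Gamma-I\|\le\delta$ and a vector $\beta$ satisfying the first two conditions in (1) with the following property. Let the rows of $X$ be independent $N(0,\Gamma)$ vectors, independent of $\varepsilon$. Then the conclusion of Theorem 3 holds for all common-level schemes whose levels are at least $2\lambda_0$ and whose outputs either solve a weighted Lasso with those levels on $U_t$ or satisfy $\|b\|_2\le s^{1/4}\lambda_0$.

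### 4.3 General Convex Penalties

**Theorem 5 (Lower bound for shrinkage schemes).** There is $(X,\beta)\in\mathcal P$ for which the following holds with probability at least $1-Cp^{-c}$, simultaneously for all shrinkage schemes. Some coordinate of $S$ is zero in every output of every stage

$$
t\le\frac{c\log s}{\tau\log(\tau/\delta)}.
$$

The scheme of Theorem 1 satisfies (5). For fixed $\tau$ and $\delta$, the stage complexity of this class is therefore also $\Theta(\log s)$.

## 5. Discussion

At the optimal signal strength, multi-stage convex relaxation needs logarithmically many convex programs, and ordinary LLA attains this order. The obstruction is that shrinkage of newly selected variables hides other true variables. It occurs on nearly orthogonal designs that satisfy the irrepresentable condition.

The results are worst-case statements about the classes in Section 3.1. They do not cover schemes that penalize unselected variables below the noise level, and they count stages rather than arithmetic operations. The constants in Theorems 3–5 have not been optimized. For shrinkage schemes with growing $\tau$, a factor $\tau$ remains between Theorems 1 and 5.

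## References

Balkanski, E. and Singer, Y. (2018). The adaptive complexity of maximizing a submodular function. *STOC*.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Candès, E. J., Wakin, M. B., and Boyd, S. P. (2008). Enhancing sparsity by reweighted $\ell_1$ minimization. *J. Fourier Anal. Appl.* 14.

Carmichael, I. (2021). The folded concave Laplacian spectral penalty learns block diagonal sparsity patterns with the strong oracle property. arXiv:2107.03494.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

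Fan, J., Liu, H., Sun, Q., and Zhang, T. (2018). I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.* 46.

Fan, J., Xue, L., and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* 42.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Jacobson, T. (2024). Strong oracle guarantees for partial penalized tests of high dimensional generalized linear models. arXiv:2408.00270.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Ann. Statist.* 45.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Pan, X., Sun, Q., and Zhou, W.-X. (2021). Iteratively reweighted $\ell_1$-penalized robust regression. *Electron. J. Stat.* 15.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B* 58.

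van de Geer, S., Bühlmann, P., and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). *Electron. J. Stat.* 5.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.

Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38.

Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. *J. Mach. Learn. Res.* 11.

Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* 19.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* 36.

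# Appendix

We keep the normalization $\lambda_0=1$. If $Z$ is a centered Gaussian variable with variance at most $10/(9\log p)$, then

$$
\mathbb P(|Z|\ge2)\le2p^{-1.8},\qquad \mathbb P(|Z|\ge1/8)\le2p^{-0.007}. \tag{10}
$$

Let $(X,\beta)\in\mathcal P$ and $|J|\le s$, and let $\Pi_J$ be the projection onto the span of the columns in $J$. Since $\delta\le1/10$, (10) applies to every coordinate of

$$
g,\qquad G_{JJ}^{-1}g_J,\qquad X^\top(I-\Pi_J)\varepsilon/n. \tag{11}
$$

## S.1 Lemmas for Section 4

**Lemma 1 (Validity of the instances).**

(i) If $\Sigma$ is symmetric of dimension $q\le s$ and $\|\Sigma-I\|\le\delta$, there is a design with $G=\Sigma\oplus G'$ that satisfies the last condition in (1).

(ii) The ladder, the gate, and the chain satisfy the hypothesis of (i). For the gate, $q\le N^{48L}\le s^{1/200}$. For the chain, $q\le s^{1/200}$.

(iii) For the gate, if $j$ lies in block $\ell$ and $d\in\mathbb R^S$, then $|(W^\top d)_j|\le N^{-7}\max_H|\bar d_H|$. The maximum is over the back groups of block $\ell$ and the groups of block $\ell+1$.

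**Lemma 2 (Uniqueness from a witness).** Consider a weighted Lasso with weights $w_j$, possibly with some coordinates frozen. Suppose that $\tilde b$ satisfies its optimality conditions, that $|\zeta_j(\tilde b)|<w_j$ for all free coordinates outside a set $J$ of free coordinates, and that $G_{JJ}$ is invertible. Then $\tilde b$ is the unique minimizer.

The next two lemmas concern the gate. Put $\eta=N^{-5}$. Call $z\in\mathbb R^S$ *regular* if $z=\xi+e$, where $\|\xi\|_\infty\le1/8$, $\|e\|_\infty\le\eta$, and there is a symmetric law $\mu$ on $[-1/8,1/8]$ such that

$$
\Big|\frac1{|H|}\sum_{j\in H}\varphi(\xi_j)-\int\varphi\,d\mu\Big|\le\eta \tag{12}
$$

for every group $H$ and every $1$-Lipschitz function $\varphi$.

**Lemma 3 (Regularity of the noise).** Let $z\sim N(0,\nu^2\Sigma)$ with $\nu^2\le10/(9\log p)$. With probability at least $1-2p^{-0.002}-N^{-5L}$, the vector $z$ is regular with $\|e\|_\infty\le\eta/2$.

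**Lemma 4 (A penalized block stops the signal).** Let $z$ be regular, let $\lambda\ge1$, and let $b\in\mathbb R^S$ vanish on all blocks after block $\ell$. Put $\zeta=z+\Sigma(\beta-b)$. If $\zeta_j\in\lambda\,\partial|b_j|$ throughout block $\ell$, then $|\zeta_j|\le\lambda/2$ on all later blocks.

Lemma 4 places no restriction on the earlier blocks and no upper bound on $\lambda$. This is what makes Theorem 3 uniform over schemes.

**Lemma 5 (Propagation along the chain).** For the chain, suppose that $\|g_S\|_\infty\le1/8$ and $\|\Sigma^{-1}g_S\|_\infty\le1/8$. Let $w_j=1$ on the groups $I_k$ with $k\ge\ell$, and let $w_j=0$ on the earlier groups. If $\zeta_j(b)b_j\ge w_j|b_j|$ for all $j\in S$, then $b_j=0$ and $|\zeta_j(b)|<1$ on every $I_k$ with $k\ge\ell+\lceil2\tau\rceil$.

## S.2 Proofs

### S.2.1 Proof of Lemma 1

**(i)** We use the following standard fact (Foucart and Rauhut, 2013, Chapter 9). If $m\ge C\delta^{-2}s\log p$, an $m$-row matrix $A$ with at most $p$ columns and independent $N(0,1/m)$ entries satisfies $\|A_J^\top A_J-I\|\le\delta$ for all $|J|\le4s$ with positive probability. Choose such an $A$ of size $(n-q)\times(p-q)$, and take $X=\sqrt n\,(\Sigma^{1/2}\oplus A)$.

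**(ii)** Suppose that a matrix $M$ acts by $(Mb)_j=\sum_{H'}a(H,H')\bar b_{H'}$ for $j\in H$. It vanishes on the orthogonal complement of the group indicators. In the orthonormal basis of normalized indicators, its entries are $a(H,H')\sqrt{|H|/|H'|}$. Its norm is at most the largest absolute row or column sum of these entries.

For the ladder, $3\tau/\lambda_t\le3\tau/2$, so

$$
\|W\|\le\frac{3\tau/2}{\sqrt\rho-1}\le\frac{2\tau}{\sqrt\rho}\le\frac\delta4 .
$$

Hence $\|\Sigma-I\|\le(\delta/2)/(1-\delta/2)\le\delta$. Also $q\le2\rho^{L-1}\le s$.

For the chain, $\|K\|\le2/\sqrt\rho\le\delta$ and $q\le\rho^L\le s^{1/200}$.

For the gate, the table gives $|a(H,H')|\le64N^3$. A coefficient can be nonzero only if $H'$ lies in the block preceding that of $H$, or if $H'$ is a front group and $H$ a back group of the same block. In both cases $|H|/|H'|\le1/\rho$. Each block has at most $3N$ groups, so the absolute row and column sums of $a$ are at most $384N^4\le N^5$. Thus $\|W\|\le N^5/\sqrt\rho=1/N$, and $\|\Sigma-I\|\le2/N\le\delta$. Summing the group sizes gives $q\le6N\rho^{4L-1}\le N^{48L}$, which is at most $s^{1/200}$ by (7).

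**(iii)** For $j\in H'$, we have $(W^\top d)_j=\sum_Ha(H,H')(|H|/|H'|)\bar d_H$. The claim follows from the description of the nonzero coefficients and $N^5/\rho=N^{-7}$. ∎

### S.2.2 Proof of Lemma 2

The loss is strictly convex in $Xb$, so all minimizers have the same fitted vector and the same $\zeta$. Their free coordinates outside $J$ must therefore vanish. Invertibility of $G_{JJ}$ determines the remaining coordinates. ∎

### S.2.3 Proof of Lemma 3

Write $z=\nu\Sigma^{1/2}Z$ with $Z$ standard Gaussian. Let $\xi_j$ be $\nu Z_j$ clipped to $[-1/8,1/8]$, let $\mu$ be its law, and put $e=\nu(\Sigma^{1/2}-I)Z$. By (10) and $q\le p^{0.005}$, no coordinate is clipped except with probability $2p^{-0.002}$. When none is clipped, $z=\xi+e$.

The symmetric matrix $\Sigma^{1/2}-I$ has norm at most one, and its range consists of vectors that are constant on groups. Thus $e$ is constant on each group $H$, with standard deviation at most $|H|^{-1/2}\le N^{-12L}$.

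The left side of (12) is at most $\int|\hat F_H-F_\mu|$, where $\hat F_H$ and $F_\mu$ are the empirical and true distribution functions. The $\xi_j$ are independent and lie in an interval of length $1/4$, so this integral has expectation at most $|H|^{-1/2}$.

There are at most $3NL$ groups. By Markov's inequality, the probability that $\|e\|_\infty>\eta/2$ or that (12) fails is at most

$$
3NL\cdot3\eta^{-1}N^{-12L}=9LN^{6-12L}\le N^{-5L}.\qquad∎
$$

### S.2.4 Proof of Lemma 4

**Step 1: Group averages.** Define

$$
F(w)=\int\mathrm{soft}_\lambda(w+t)\,d\mu(t),\qquad E=2\eta+\max_{j\in\text{block }\ell}\big|(W^\top(\beta-b))_j\big|.
$$

The function $F$ is odd, nondecreasing, and $1$-Lipschitz, and $|F(w)-w|\le\lambda$. On block $\ell$, the hypothesis is equivalent to $b_j=\mathrm{soft}_\lambda(b_j+\zeta_j)$. By (8),

$$
b_j=\mathrm{soft}_\lambda\big(f_j(b)+\xi_j+e_j-(W^\top(\beta-b))_j\big).
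$$

Write $f_H(b)$ for the common value of $f_j(b)$ on a group $H$. Averaging and using (12) gives

$$
|\bar b_H-F(f_H(b))|\le E\qquad\text{for every group }H\text{ of block }\ell. \tag{13}
$$

**Step 2: Exact cancellation.** Let $x=x_{\ell-1}(b)$, which may be any real number, and put

$$
u^\ast=4N\{F(x+1/4)-F(x)\}\in[0,N],\qquad v^\ast=4x-F(4x)\in[-\lambda,\lambda].
$$

We claim that

$$
\sum_{k=-N}^NF(u^\ast+2kv^\ast)=2Nu^\ast. \tag{14}
$$

If $|x|\le\lambda/2$, then $|x|+1/4+1/8\le\lambda$. Hence $F(x)=F(x+1/4)=0$ and $u^\ast=0$, and (14) holds because $F$ is odd.

If $|x|>\lambda/2$, then $F(4x)=4x-\lambda\operatorname{sign}(x)$, so $v^\ast=\pm\lambda$. Apply (9) with $w=u^\ast+t$ and integrate against $\mu$, which has mean zero. This gives (14).

**Step 3: Approximation errors.** By (13), $|u_\ell(b)-u^\ast|\le8NE$ and $|v_\ell(b)-v^\ast|\le E$. Applying (13) to the back groups then gives

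$$
|\bar b_{D_{\ell,k}}-F(u^\ast+2kv^\ast)|\le E+8NE+2NE\le11NE. \tag{15}
$$

Since $|F(u^\ast+2kv^\ast)|\le3N\lambda$, the average of $\beta-b$ over a back group of block $\ell$ is at most $4N\lambda+11NE$ in magnitude. On later blocks, $|\beta_j-b_j|\le4N$. Lemma 1(iii) yields

$$
E\le2N^{-5}+N^{-6}(4\lambda+11E),
$$

and therefore $E\le3N^{-5}\lambda$. Combining this with (14) and (15),

$$
|x_\ell(b)|\le(2N+1)\,11NE+16N^2E\le49N^2E\le N^{-2}\lambda .
$$

**Step 4: Later blocks.** Since $b$ vanishes after block $\ell$, we have $u_r(b)=x_r(b)=0$ for $r>\ell$. The table gives $|f_j(b)|\le1/4+8N|x_\ell(b)|$ on these blocks. There, (8) and Lemma 1(iii) imply

$$
|\zeta_j|\le\frac18+\eta+\frac14+\frac{8\lambda}{N}+4N^{-6}\le\frac\lambda2 .\qquad∎
$$

### S.2.5 Proof of Lemma 5

All vectors in this proof are restricted to $S$. The row sums of $K$ are at most one, so $\Sigma\beta\ge0$. On $I_k$ with $k\ge2$, we also have $(\Sigma\beta)_j\le(1-\alpha)\tau\le1/8$.

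**Step 1: A comparison principle.** Fix $\kappa\in\{-1,1\}$ and put $z=(\kappa b)_+$. If $z_j>0$, then $\kappa\zeta_j(b)\ge w_j$. Since $\zeta(b)=g+\Sigma\beta-b+Kb$, it follows that

$$
z\le\Phi(z):=(\kappa g+\Sigma\beta+Kz-w)_+ .
$$

The map $\Phi$ preserves order and is a Euclidean contraction. Its iterates from $z$ increase to its unique fixed point. If $\Phi(h)\le h$, its iterates from $h$ decrease to the same point. Hence $\Phi(h)\le h$ implies $z\le h$.

**Step 2: A dominating vector.** Let $z^\circ=\beta+\kappa\Sigma^{-1}g$, so that $z^\circ=\kappa g+\Sigma\beta+Kz^\circ$ and $|z_j^\circ-\tau|\le1/8$. Set $h=z^\circ$ on the groups before $I_\ell$. For $k\ge\ell$, set $h_j=(\tau-(k-\ell+1)/2)_+$ on $I_k$.

We have $h\le z^\circ$, so $\Phi(h)\le\Phi(z^\circ)\le z^\circ$. This proves $\Phi(h)\le h$ on the groups before $I_\ell$. For $j\in I_k$ with $k\ge\ell$, the expression inside the positive part is at most

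$$
\tau-(K(\beta-h))_j-7/8.
$$

If $k=1$, this is at most $\tau-7/8\le h_j$. If $k\ge2$, the contribution of $I_{k+1}$ to $K(\beta-h)$ is nonnegative, so the expression is at most

$$
(1-\alpha)\tau+\alpha\bar h_{I_{k-1}}-7/8\le\bar h_{I_{k-1}}-3/4\le h_j .
$$

As $h\ge0$, we obtain $\Phi(h)\le h$ everywhere.

**Step 3: Conclusion.** Using both signs $\kappa$ shows that $b$ vanishes on $I_k$ for $k\ge\ell-1+\lceil2\tau\rceil$. For $j\in I_k$ with $k\ge\ell+\lceil2\tau\rceil$, we therefore have $\zeta_j(b)=g_j+(\Sigma\beta)_j$, whose magnitude is at most $1/4$. ∎

### S.2.6 Proof of Theorem 1

By (10) and (11), with probability at least $1-2p^{-1/2}$,

$$
\|b^\circ-\beta\|_\infty\le2,\qquad\|\zeta(b^\circ)\|_\infty\le2 .
$$

We work on this event. Each function in (3) takes values in $[0,4]$, is at least $3$ on $[0,\tau/8]$, and vanishes on $(\tau/2,\infty)$. Define

$$
B_t=\{j\in S:|b_j^t|\le\tau/2\}\cup\{j\notin S:|b_j^t|>\tau/8\},
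$$

so that $B_0=S$. Suppose that $m:=|B_t|\le s$, and put $J=S\cup B_t$ and $d=b^{t+1}-b^\circ$.

**Step 1: Error of the next iterate.** We have $Gd=\zeta(b^\circ)-\zeta(b^{t+1})$, and hence $\|Gd\|_\infty\le6$. The optimality conditions and $\zeta_S(b^\circ)=0$ give

$$
d_j(Gd)_j\le\begin{cases}0,&j\in S\setminus B_t,\\4|d_j|,&j\in B_t,\\-|d_j|,&j\notin J.\end{cases} \tag{16}
$$

Summing and using $d^\top Gd\ge0$ yields $\|d_{J^c}\|_1\le4\|d_{B_t}\|_1$. Split $J^c$ into consecutive sets $J_1,J_2,\dots$ of size $s$ in decreasing order of $|d_j|$, with the last possibly smaller. Let $d'=d_{J\cup J_1}$, which has at most $3s$ nonzero coordinates. Then

$$
\sum_{r\ge2}\|d_{J_r}\|_2\le s^{-1/2}\|d_{J^c}\|_1\le4\|d'\|_2. \tag{17}
$$

By (1), (16), and (17),

$$
(1-5\delta)\|d'\|_2^2\le d'^\top Gd\le4\sqrt m\,\|d'\|_2 .
$$

Thus $\|d'\|_2\le8\sqrt m$ and $\|d\|_2\le40\sqrt m$.

**Step 2: Contraction.** For every set $H$ with $|H|\le s$, (1) and (17) give

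$$
\|((G-I)d)_H\|_2\le5\delta\|d'\|_2\le40\,\delta\sqrt m.
$$

Each $j\in B_{t+1}$ has $|d_j|\ge\tau/8$, and hence $|((G-I)d)_j|\ge\tau/8-6\ge\tau/16$. Therefore

$$
\min\{|B_{t+1}|,s\}\le(640\,\delta/\tau)^2m<s .
$$

By induction, $|B_k|\le s(640\,\delta/\tau)^{2k}$, and Step 1 gives the error bound. If $\tau>640\,\delta s^{1/(2k)}$, then $B_k$ is empty and Step 1 gives $b^{k+1}=b^\circ$. ∎

### S.2.7 Proof of Theorem 2

Use the ladder, and put $J_t=I_1\cup\dots\cup I_t$. Define a vector supported on $S$ by

$$
a^t_S=\beta_S-\lambda_t(I+W+W^\top)\mathbf 1_{I_t}.
$$

Then $G(\beta-a^t)=\lambda_t\mathbf 1_{I_t}$. For $j\in I_k$,

$$
a_j^t=\begin{cases}3\tau-\lambda_t(3\tau/\lambda_k)\rho^{k-t},&k<t,\\3\tau-\lambda_t,&k=t,\\0,&k>t.\end{cases}
$$

In particular, $a^t$ has support $J_t$ and is at least $2\tau$ there. Let $\tilde b^t$ be obtained by adding $G_{J_tJ_t}^{-1}g_{J_t}$ to $a^t$ on $J_t$. Then

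$$
\zeta(\tilde b^t)=\lambda_t\mathbf 1_{I_t}+X^\top(I-\Pi_{J_t})\varepsilon/n,
$$

and the last term vanishes on $J_t$. Note that $L\le p^{0.3}$. By (10) and (11), except with probability $2Lp^{-0.8}\le2p^{-1/2}$, we have for all $t\le L$

$$
\tilde b_j^t\ge2\tau-2\ge\tau\quad(j\in J_t),\qquad|\zeta_j(\tilde b^t)|<2\le\lambda_t\quad(j\notin J_t).
$$

We show by induction that $b^t=\tilde b^t$ on this event. If $t=1$, or if $b^{t-1}=\tilde b^{t-1}$, the weights at stage $t$ are zero on $J_{t-1}$ and equal to $\lambda_t$ elsewhere. The vector $\tilde b^t$ satisfies the corresponding optimality conditions, strictly outside $J_t$. Lemma 2 gives $b^t=\tilde b^t$.

Thus $\operatorname{supp}(b^t)=J_t$, which omits part of $S$ for $t<L$. For $t\le L$, $\zeta(b^t)$ is nonzero on $I_t\subseteq S$, so $b^t\ne b^\circ$. Finally, $\tau\le\delta s^{1/(2k)}/13$ implies $\sqrt\rho\le9\tau/\delta\le(s/2)^{1/(2k)}$, and hence $k+1\le L$. ∎

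### S.2.8 Proof of Theorem 3

Let $L=\lfloor\log s/(10^4\log N)\rfloor$. For sufficiently small $c$, either the stated range of $t$ is empty, or $L\ge2$ and the range is contained in $\{1,\dots,L-1\}$. Use the gate with this $L$. By Lemma 3, $g_S$ is regular with probability at least $1-Cs^{-c}$. The rest of the argument is deterministic.

We show by induction that $U_t$ contains blocks $t,\dots,L$ for each $t\le L$. This is clear for $t=1$. Suppose that it holds for some $t<L$, and let $b$ be an output of stage $t$ with level $\lambda$.

Freeze all coordinates outside blocks $t,\dots,L$ at their values in $b$. By (4), $b$ solves the Lasso at level $\lambda$ in the remaining coordinates. Let $\tilde b$ solve the same problem under the additional constraint that blocks $t+1,\dots,L$ vanish. Since $G=\Sigma\oplus G'$,

$$
\zeta_S(\tilde b)=g_S+\Sigma(\beta_S-\tilde b_S).
$$

Lemma 4 gives $|\zeta_j(\tilde b)|\le\lambda/2$ on the constrained blocks. Hence $\tilde b$ satisfies the optimality conditions without the constraint, and Lemma 2 gives $b=\tilde b$.

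This applies to every output of stage $t$, so $U_{t+1}$ contains blocks $t+1,\dots,L$. In particular, block $L$ vanishes throughout the first $L-1$ stages. ∎

### S.2.9 Proof of Corollary 2

Take the gate with $L=T+1$, which satisfies (7) if $c$ is small, and let $q$ be its dimension. Form the direct sum of $\lfloor s/q\rfloor$ copies and apply Lemma 1(i).

By (7), $p\ge s\ge N^{10^4}$. Lemma 3 therefore shows that the noise of each copy is regular with probability at least $0.95$. By Markov's inequality, with probability at least $0.9$, at least half of the copies have regular noise. There are then at least $s/(4q)$ such copies.

The induction in Section S.2.8 applies to each of them separately. Each therefore has a coefficient of size at least $N$ that is estimated by zero throughout the first $T$ stages. Consequently,

$$
\|b-\beta\|_2^2\ge\frac{N^2s}{4q}\ge sN^{-48(T+1)}\ge s(\delta/\tau)^{100T}.
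$$

Restoring the factor $\lambda_0^2$ gives the claim. ∎

### S.2.10 Proof of Theorem 4

Use the gate of Section S.2.8, and put $\Gamma=\Sigma\oplus I$. We may assume that $s$ exceeds a large absolute constant, since otherwise the probability bound is vacuous. Recall that $q$ and $N^{48}$ are at most $s^{1/200}$.

**Step 1: Sampling error.** Given $\varepsilon$, the vector $g$ is Gaussian with covariance $\nu^2\Gamma$, where $\nu^2=\|\varepsilon\|_2^2/n^2$. We have $\nu^2\le10/(9\log p)$ except with probability $e^{-cn}$. Lemma 3, Gaussian tail bounds, and Bernstein's inequality for products of Gaussian variables show that the following hold with probability at least $1-Cs^{-c}$:

- $g_S$ is regular with $\|e\|_\infty\le\eta/2$;
- $\|g_{S^c}\|_\infty\le1.9$;
- $\|G-\Gamma\|_{\max}\le C\sqrt{\log p/n}\le Cs^{-1/2}$.

On this event, the eigenvalues of $G_{SS}$ lie in $[1/2,2]$. Moreover, every $b$ supported on $S$ with $\|b\|_2\le s^{1/3}$ satisfies

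$$
\|(G-\Gamma)(\beta-b)\|_\infty\le Cs^{-1/2}\sqrt q\,(4N\sqrt q+s^{1/3})\le\eta/2 .
$$

For every such $b$, it follows that

$$
\zeta_S(b)-\Sigma(\beta_S-b_S)\ \text{ is regular},\qquad\|\zeta_{S^c}(b)\|_\infty<2. \tag{18}
$$

We now prove by induction that $U_t$ contains $S^c$ and blocks $t,\dots,L$. Assume this for some $t<L$, and let $b$ be an output of stage $t$ with level $\lambda\ge2$.

**Step 2: Weighted Lasso outputs are bounded.** Suppose that $b$ solves a weighted Lasso, and let $b'$ solve the same problem restricted to $S$. Its optimality conditions give $\zeta(b')^\top b'\ge0$, that is, $b'^\top Gb'\le\zeta(0)^\top b'$. Hence

$$
\|b'\|_2\le2\|\zeta_S(0)\|_2\le CN\sqrt q\le s^{1/4}.
$$

The weights on $S^c$ equal $\lambda\ge2$. By (18) and Lemma 2, $b=b'$. Thus $\|b\|_2\le s^{1/4}$ in both cases allowed by the theorem.

**Step 3: The witness.** Let $b''$ agree with $b$ on blocks $1,\dots,t-1$ and vanish elsewhere. Let $\tilde b$ be obtained from $b''$ by solving the Lasso at level $\lambda$ over block $t$ alone. Then $\zeta(\tilde b)^\top(\tilde b-b'')\ge0$, and the calculation in Step 2 gives

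$$
\|\tilde b-b''\|_2\le2\|\zeta_S(b'')\|_2\le Cs^{1/4}.
$$

Therefore $\|\tilde b\|_2\le s^{1/3}$, and (18) applies to $\tilde b$. Together with Lemma 4, it gives $|\zeta_j(\tilde b)|<\lambda$ on $S^c$ and on blocks $t+1,\dots,L$.

By Lemma 2, $\tilde b$ is the unique solution of the Lasso at level $\lambda$ with blocks $1,\dots,t-1$ frozen. By (4), $b$ also solves this problem. Hence $b=\tilde b$, which completes the induction. ∎

### S.2.11 Proof of Theorem 5

Use the chain, and put $r=\lceil2\tau\rceil$. For sufficiently small $c$, every $t$ in the stated range satisfies $1+tr\le L$. By (10), (11), and $q\le p^{0.005}$, the noise conditions of Lemma 5 hold with probability at least $1-4p^{-0.002}$.

All coordinates are unexposed at stage 1. Suppose that the groups $I_k$ with $k\ge1+(t-1)r$ are unexposed at stage $t$. By (5), every output of that stage satisfies the hypothesis of Lemma 5 with $\ell=1+(t-1)r$. The groups with $k\ge1+tr$ therefore vanish in these outputs and remain unexposed at stage $t+1$. By induction, $I_L$ vanishes in every output of every stage $t$ with $1+tr\le L$. ∎
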